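\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\gen}{gen}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Lip}{\mathfrak{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Dec}{\mathcal{D}(K,W_{\epsilon})}

\begin{document}
\title{A Two-Codeword Encoder for\\ Minimal Communication-Cost Statistical Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A client learns a model $W$ from $n$ samples and describes it to a server by an index into a shared random codebook. The main theorem of Sefidgaran, Zaidi and Krasnowski gives simultaneous bounds on the empirical risk and generalization error of the decoded model and on the cost of the index. Its proof draws on importance sampling, the Poisson functional representation and variable-size compressibility. We show that the theorem is false as printed, whatever the encoder, chiefly because two of its bounds omit the mean quantization error. We then prove the corrected theorem, with the original constants, by a short argument that uses none of those tools. The encoder selects one codeword near $W$ and one far from it, and tosses a coin between them. Each correction is forced by a counterexample, and the empirical risk bound is strengthened to hold for almost every codebook.
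\end{abstract}

\section{Introduction}
In distributed learning, models are trained on one device and used on another, and transmitting them is expensive. If the two devices share a prior $Q$ and a random seed, they can draw the same list of candidate models, and the client need only name an entry. That entry should fit the training data, should generalize, and should have an index that is cheap to send.

Sefidgaran, Zaidi and Krasnowski \cite[Theorem~1]{SZK} address these three requirements through one quantity, the Kullback--Leibler divergence from a quantization rule $P_{\hat W|W}$ to $Q$. Their encoder is ordered random coding (ORC) \cite{TY}. Their proof, the only one known to us, rests on three separate techniques.

\textit{Importance sampling:} For the empirical risk, ORC is replaced by minimal random coding \cite{Havasi}, which is analyzed by the truncation method of Chatterjee and Diaconis \cite{CD}.

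\textit{Variable-size compressibility:} The generalization bound is taken from \cite[Theorem~1]{SZ}, a result about covering long blocks of datasets and models.

\textit{Channel simulation:} The rate bound is taken from \cite{TY}, where ORC is coupled to the Poisson functional representation (PFR) of Li and El Gamal \cite{LE}. A direct rate analysis of a variant of ORC is given in \cite{PKL,PMA}, and sharper rates for the PFR in \cite{Li26,FHAL}. These schemes reproduce the quantization rule on average over the shared randomness, whereas the risk bound of \cite{SZK} concerns a fixed codebook.

For a Lipschitz loss there is no need to reproduce the quantization rule. It is enough to match its mean distance from $W$, and a mean can be matched with two points.

\textbf{Contributions.} The printed statement of \cite[Theorem~1]{SZK} cannot be proved: Theorem~\ref{th:false} below gives counterexamples. Theorem~\ref{th:main} is that statement, amended where the counterexamples apply. We prove it with a two-codeword encoder. The risk bound holds by construction, and the other two bounds come from a single counting estimate. Beyond calculus and basic properties of the divergence, we use only Jensen's inequality, Kraft's inequality and Hoeffding's lemma.

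Several ideas are borrowed. Our score is that of the PFR \cite{LE}, with the arrival time replaced by the index and the likelihood ratio by an exponential weight. Its logarithm is the Lagrangian cost of entropy-constrained quantization \cite{CLG}. Randomizing between two codes to meet a distortion constraint on average over the source appears in \cite[Theorem~2]{LE}, and the Zipf code is also from \cite{LE}. Tail bounds through a change of measure within a divergence ball are as in \cite{SZ}, and the moment bound \eqref{eq:moment} is standard \cite[Theorem~2.6]{Wain}. The new step, as far as we know, is to choose the exponential weight so that near and far codewords both keep enough mass. This lets the encoder meet the constraint for each model and almost every codebook.

\section{Problem setup}
We use the setting of \cite{SZK}. Logarithms are natural and costs are in nats, so one bit costs $\log 2$. All maps are assumed measurable.

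\textbf{Data and learning algorithm.} The dataset is $S=(Z_1,\ldots,Z_n)\sim\mu^{\otimes n}$. A possibly randomized algorithm $P_{W|S}$ returns a model $W\in\mathcal W\subseteq\mathbb R^d$, whose marginal law is $P_W$.

\textbf{Loss function and risks.} The loss $\ell(z,w)$ takes values in $[0,1]$. We write $\mathcal L(w)=\E_{Z\sim\mu}[\ell(Z,w)]$, $\hat{\mathcal L}(S,w)=\frac1n\sum_i\ell(Z_i,w)$ and $\gen(S,w)=\mathcal L(w)-\hat{\mathcal L}(S,w)$.

\textbf{Source codebook generation.} Let $Q$ be a prior on $\hat{\mathcal W}\subseteq\mathcal W$. Common randomness $\U=(U_1,U_2,\ldots)$, independent of $(S,W)$, determines i.i.d.\ codewords $Y_1,Y_2,\ldots\sim Q$, written $\tilde W_{\U}[k]$ in \cite{SZK}. The encoder will read finitely many of them almost surely. The Appendix shows how to fix their number in advance, given $W$.

\textbf{Joint learning and source coding.} The encoder sends an index $K$, chosen with the help of private randomness. The symbol $\E_K$ averages over this private randomness alone, with $(S,W,\U)$ fixed. The client may add a \emph{precision} $W_\epsilon$, which is any function of $(K,W,\U)$ with $\|W_\epsilon\|\le\|W-Y_K\|$ and $Y_K+W_\epsilon\in\mathcal W$. The decoded model and the gain due to the precision are
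\[
\Dec=Y_K+W_\epsilon,\qquad \Delta_{\U}(W,K)=\|W-Y_K\|-\|W-\Dec\|.
\]
In \cite{SZK}, $\Delta_{\U}$ is also assumed nonnegative and increasing in $\|W_\epsilon\|$. Our proof does not need this, and our counterexamples satisfy it.

\textbf{Quantization rule.} Fix a kernel $P_{\hat W|W}$. As the construction of \cite{SZK} requires, let $L_w\coloneqq D_{KL}(P_{\hat W|W=w}\|Q)$ be finite. With $\rho_w\coloneqq \mathrm dP_{\hat W|W=w}/\mathrm dQ$, $\hat W\sim P_{\hat W|W=w}$ and $t>0$, put
\[
m_w\coloneqq\E\|w-\hat W\|,\qquad \sigma_w^2\coloneqq\E\|w-\hat W\|^2,\qquad
b_w\coloneqq e^{-t/4}+2\sqrt{\Pb\big(\log\rho_w(\hat W)>L_w+t/2\big)}.
\]

\section{In-expectation performance}
For a random variable $X$ and $\delta\in(0,1)$, let $\mathcal G_\delta(X)$ be the set of laws $\nu$ with $D_{KL}(\nu\|P_X)\le\log(1/\delta)$. For a threshold $\alpha\colon\mathcal W\to[0,\infty]$, let
\[
\eta_\alpha(W,\U)\coloneqq\ind\{\E_K\|W_\epsilon\|>\alpha_W\}+4\Lip\alpha_W,
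\]
where $\Lip$ is the Lipschitz constant of the loss. Define
\begin{align*}
\bar\varepsilon&\coloneqq\inf_\alpha\sup_{\nu\in\mathcal G_\delta(W)}\E_{\nu\otimes P_{\U}}[\eta_\alpha],
&\varepsilon_\delta&\coloneqq\sup_{\nu\in\mathcal G_\delta(W)}\Big\{2\E_\nu[b_W]+8\sqrt{\Lip\,\E_\nu[\sigma_W^2]^{1/2}\,\E_\nu[b_W]}\Big\},\\
\varepsilon&\coloneqq\inf_\alpha\sup_{\nu\in\mathcal G_\delta(W,\U)}\E_{\nu}[\eta_\alpha],
&M_\delta&\coloneqq\sup_{\nu\in\mathcal G_\delta(W)}\E_\nu[m_W].
\end{align*}
The first line contains the two error terms printed in \cite[Theorem~1]{SZK}.

\begin{theorem}\label{th:main}
Let $\ell(z,\cdot)$ be $\Lip$-Lipschitz for every $z$. Given $Q$, $P_{\hat W|W}$ and $t>0$, there is an encoder, which does not use $P_{W|S}$, with the following properties for every precision rule.

\textbf{i. [Empirical risk]} For every $(S,W)$, with probability at least $1-2\sqrt{b_W}$ over $\U$,
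\begin{equation}\label{eq:risk}
\E_K\big[\hat{\mathcal L}(S,\Dec)\big]\le\hat{\mathcal L}(S,W)+\Lip m_W+\frac{2\Lip\sigma_W\sqrt{b_W}-\Lip\,\E_K[\Delta_{\U}(W,K)]}{1-\sqrt{b_W}}.
\end{equation}

\textbf{ii. [Generalization error]} For every $\delta\in(0,1)$, with probability at least $1-\delta$ over $(S,W,\U)$,
\begin{equation}\label{eq:gen}
\E_K\big[\gen(S,\Dec)\big]\le\sqrt{\frac{L_W+t+\log(\sqrt{2n}/\delta)}{2n-1}+\varepsilon}.
\end{equation}
If the left side is also averaged over $\U$, then $\varepsilon$ may be replaced by $\bar\varepsilon$. Furthermore, $\bar\varepsilon\le\varepsilon\le\varepsilon_\delta+4\Lip M_\delta$.

\textbf{iii. [Communication rate]} With $C\coloneqq\E[L_W]$, some binary prefix code for $K$ has expected cost at most
\[
C+\log(C+1)+4.
\]

Moreover, one encoder serves all $t\ge\log16$. For this encoder $\varepsilon\le4\Lip M_\delta$, and for every $(S,W)$, with probability one,
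\begin{equation}\label{eq:sharp}
\E_K\big[\hat{\mathcal L}(S,\Dec)\big]\le\hat{\mathcal L}(S,W)+\Lip\big(m_W-\E_K[\Delta_{\U}(W,K)]\big).
\end{equation}
\end{theorem}

Section~\ref{pr:main} contains the proof. Some remarks relate the statement to \cite{SZK}.

First, it is weaker than the printed one in four places. The term $\Lip m_W$ is added in \eqref{eq:risk}. The term $4\Lip M_\delta$ is added to $\varepsilon_\delta$. When the codebook is held fixed, the law $\nu$ may tilt $\U$ as well as $W$, so $\varepsilon$ replaces $\bar\varepsilon$. Lastly, the encoder is not claimed to be ORC. Section~\ref{sec:false} shows that none of these changes can be undone.

Second, the principal message of \cite{SZK} survives. Part iii is unchanged. When no precision is sent, $\varepsilon=0$ and \eqref{eq:gen} is unchanged too. The same divergence therefore does control both the rate and the generalization error.

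Finally, $t$ is fixed before the encoder is built, as in the proof in \cite{SZK}. The prefix code is tuned to the number $C$, as is the code of \cite{TY} used there.

\section{Necessity of the corrections}\label{sec:false}
The ORC encoder of \cite{SZK} sends the index $k\le e^{L_W+t}$ that maximizes $\log\rho_W(Y_k)+\tilde G_k$, where $\tilde G_1\ge\tilde G_2\ge\cdots$ are sorted i.i.d.\ Gumbel variables.

\begin{theorem}\label{th:false}
Each of the following occurs in some instance of the setup with $\Lip=1$.

\textbf{i. [Mean error in the risk]} Given $c<1$, part i of Theorem~\ref{th:main} with $c\Lip m_W$ in place of $\Lip m_W$ fails for every encoder and every precision rule.

\textbf{ii. [Mean error in the generalization bound]} With $\varepsilon_\delta$ in place of $\varepsilon$, the guarantee \eqref{eq:gen} fails for every encoder, even after averaging over $\U$.

\textbf{iii. [Fixed codebook]} With $\bar\varepsilon$ in place of $\varepsilon$ and no average over $\U$, the guarantee \eqref{eq:gen} fails for every encoder.

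\textbf{iv. [ORC]} The ORC encoder violates part i of Theorem~\ref{th:main}, even with the added term.
\end{theorem}

Section~\ref{pr:false} contains the proof. Two steps of \cite{SZK} account for parts i, ii and iv. The importance sampling estimate there bounds the deviation of $\E_K\|W-Y_K\|$ from $m_W$, but it is used as a bound on $\E_K\|W-Y_K\|$ itself. Also, ORC is exchanged for minimal random coding at a fixed codebook, although \cite[Theorem~3.1]{TY} equates their output laws only after averaging over the codebook.

\section{Proof of Theorem~\ref{th:main}}\label{pr:main}
\begin{IEEEproof}
Fix $W=w$ and abbreviate $P=P_{\hat W|W=w}$, $L=L_w$ and $m=m_w$. If $t<\log16$ or $m=\infty$, the encoder sends $K=1$. Otherwise it acts as follows.

\textbf{The encoder.} Let $x(y)\coloneqq\|w-y\|-m$ and $\theta\coloneqq e^{-L}/2$. Split $\hat{\mathcal W}$ into the \emph{near} class $\{x\le0\}$ and the \emph{far} class $\{x>0\}$. Since $\E_P[x]=0$, Jensen's inequality gives the usual change-of-measure bound: for all $\lambda\ge0$,
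\[
\E_Q\big[e^{-\lambda x}\big]\ge\E_P\big[e^{-\lambda x-\log\rho_w}\big]\ge e^{-L}=2\theta.
\]
The contribution of the far class to the left side is continuous in $\lambda$ and tends to $0$ as $\lambda\to\infty$, by dominated convergence. Fix the smallest $\lambda\ge0$ at which it is at most $\theta$. The near class then contributes at least $\theta$, and if $\lambda>0$ the far class contributes exactly $\theta$. Call the near class \emph{active} always, and the far class active if $\lambda>0$. Thus
\begin{equation}\label{eq:mass}
\E_Q\big[e^{-\lambda x}\ind_{\mathcal C}\big]\ge\theta\qquad\text{for each active class }\mathcal C.
\end{equation}

Give index $k$ the \emph{score} $k\,e^{\lambda x(Y_k)}$. The \emph{winner} of an active class $\mathcal C$ is the index of least score among those with $Y_k\in\mathcal C$, ties going to the smaller index. It exists almost surely, because $Q(\mathcal C)>0$ and the score of $k$ is at least $ke^{-\lambda m}$.

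If $\lambda=0$, send the near winner. If $\lambda>0$, the two winners have $x$-values $x_1\le0<x_2$. Send the near one with probability $x_2/(x_2-x_1)$ and the far one otherwise. In both cases,
\begin{equation}\label{eq:balance}
\E_K\|w-Y_K\|\le m\qquad\text{and}\qquad\E_K[\lambda x(Y_K)]=0.
\end{equation}

\textbf{Two estimates.} We claim that, for every bounded $\phi\colon\hat{\mathcal W}\to\mathbb R$,
\begin{align}
\E_{\U}\E_K[\log K]&\le L+1.54,\label{eq:index}\\
\E_{\U}\big[\exp\E_K[\phi(Y_K)]\big]&\le e^{L+t}\,\E_Q\big[e^{\phi}\big].\label{eq:transfer}
\end{align}
Both are immediate for the encoder $K=1$, so consider the one just defined. Fix an active class $\mathcal C$ and $a>0$. Let $p_j$ be the probability that $Y_j\in\mathcal C$ and $j$ has score below $a$. At least $u-1$ positive integers lie strictly below any $u>0$. Taking $u=ae^{-\lambda x}$ and using \eqref{eq:mass},
\begin{equation}\label{eq:count}
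\sum_{j\ge1}p_j\ge\E_Q\big[(ae^{-\lambda x}-1)\ind_{\mathcal C}\big]\ge\theta a-Q(\mathcal C).
\end{equation}

By independence, the winning score in $\mathcal C$ is at least $a$ with probability $\prod_j(1-p_j)\le e^{Q(\mathcal C)-\theta a}$. Let $T$ be the largest winning score. Since $e^q+e^{1-q}\le1+e$ for $q\in[0,1]$,
\begin{equation}\label{eq:tail}
\Pb(T\ge a)\le\min\{1,(1+e)e^{-\theta a}\},\qquad\text{so}\qquad\E[T]\le\frac{1+\log(1+e)}{\theta}<e^{L+1.54}.
\end{equation}
By \eqref{eq:balance}, $\E_K[\log K]=\E_K[\log K+\lambda x(Y_K)]\le\log T$. Jensen's inequality now gives \eqref{eq:index}.

Next, given $Y_k=y$, index $k$ wins only if the class of $y$ is active and no other index in that class scores below $a=ke^{\lambda x(y)}$. By \eqref{eq:count}, this has probability at most $\prod_{j\ne k}(1-p_j)\le e^{2-\theta a}$. Summing a geometric series,
\[
\sum_{k\ge1}\Pb(k\text{ wins}\mid Y_k=y)\le\frac{e^2}{\exp(\theta e^{\lambda x(y)})-1}\le\frac{e^2}{\theta}\,e^{-\lambda x(y)}.
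\]
By \eqref{eq:balance} again,
\[
\exp\E_K[\phi(Y_K)]=\exp\E_K[\phi(Y_K)+\lambda x(Y_K)]\le\sum_{k\text{ wins}}e^{\phi(Y_k)+\lambda x(Y_k)}.
\]
The expectation of the last sum is therefore at most $(e^2/\theta)\,\E_Q[e^\phi]=2e^2e^L\,\E_Q[e^\phi]$. As $2e^2<15<e^t$, this proves \eqref{eq:transfer}.

\textbf{Part i.} If $t<\log16$, then $b_W>1/2$ and nothing is asserted. Otherwise, \eqref{eq:sharp} follows from the Lipschitz property, the identity $\|W-\Dec\|=\|W-Y_K\|-\Delta_{\U}(W,K)$ and \eqref{eq:balance}. To deduce \eqref{eq:risk}, we may assume $\beta\coloneqq\sqrt{b_W}<1/2$ and $\sigma_W<\infty$. The right side of \eqref{eq:risk} minus that of \eqref{eq:sharp} equals
\[
\frac{\Lip\beta}{1-\beta}\big(2\sigma_W-\E_K[\Delta_{\U}(W,K)]\big),
\]
which is nonnegative because $\E_K[\Delta_{\U}(W,K)]\le\E_K\|W-Y_K\|\le m_W\le\sigma_W$.

\textbf{Part ii.} For fixed $y$ and real $s$, Hoeffding's lemma \cite{Hoeff} gives $\E[e^{s\gen(S,y)}]\le e^{s^2/(8n)}$. With an independent standard normal variable $G$, it follows that
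\begin{equation}\label{eq:moment}
\E\big[e^{(2n-1)\gen(S,y)^2}\big]=\E\big[e^{\sqrt{4n-2}\,G\gen(S,y)}\big]\le\E\big[e^{(2n-1)G^2/(4n)}\big]=\sqrt{2n}.
\end{equation}
The codebook is independent of $(S,W)$. We may thus apply \eqref{eq:transfer} given $(S,W)$, with $\phi=(2n-1)\gen(S,\cdot)^2$, and then use \eqref{eq:moment}. This yields
\[
\E[e^V]\le\sqrt{2n},\qquad\text{where}\quad V\coloneqq(2n-1)\,\E_K[\gen(S,Y_K)^2]-L_W-t.
\]

Let $\mathcal B$ be any event determined by $(S,W,\U)$ with $\Pb(\mathcal B)\ge\delta$, and let $\nu$ be the law of $(W,\U)$ given $\mathcal B$. The density of $\nu$ with respect to $P_{W,\U}$ is at most $1/\delta$, so $\nu\in\mathcal G_\delta(W,\U)$. By Jensen's inequality,
\[
\E[V\mid\mathcal B]\le\log\E[e^V\mid\mathcal B]\le\log(\sqrt{2n}/\delta).
\]
The function $\gen(S,\cdot)^2$ is $4\Lip$-Lipschitz with values in $[0,1]$. Hence, for every $\alpha$,
\[
\E_K\big[\gen(S,\Dec)^2-\gen(S,Y_K)^2\big]\le\min\{1,4\Lip\,\E_K\|W_\epsilon\|\}\le\eta_\alpha.
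\]
Write $R_W$ for the fraction under the root in \eqref{eq:gen}. The last two displays give
\begin{equation}\label{eq:cond}
\E\Big[\E_K\big[\gen(S,\Dec)^2\big]-R_W\,\Big|\,\mathcal B\Big]\le\inf_\alpha\E_\nu[\eta_\alpha]\le\varepsilon.
\end{equation}
On the event where \eqref{eq:gen} fails, the integrand exceeds $\varepsilon$, since the square of a mean is at most the mean of the square. That event therefore has probability less than $\delta$.

For the version averaged over $\U$, the failure event $\mathcal B$ depends on $(S,W)$ only. If $\Pb(\mathcal B)\ge\delta$, then $\nu=\nu_W\otimes P_{\U}$ with $\nu_W\in\mathcal G_\delta(W)$, so the left side of \eqref{eq:cond} is at most $\bar\varepsilon$. But on $\mathcal B$ the $\U$-average of the integrand exceeds $\bar\varepsilon$, a contradiction.

It remains to bound $\varepsilon$. Restricting the supremum to laws $\nu_W\otimes P_{\U}$ shows $\bar\varepsilon\le\varepsilon$. If $t<\log16$, the choice $\alpha=0$ gives $\varepsilon\le1\le2e^{-t/4}\le\varepsilon_\delta$. Otherwise take $\alpha_W=m_W$. By \eqref{eq:balance}, the indicator in $\eta_\alpha$ vanishes almost surely, hence also $\nu$-almost surely for each $\nu\in\mathcal G_\delta(W,\U)$. The $W$-marginal of such a $\nu$ lies in $\mathcal G_\delta(W)$, so $\varepsilon\le4\Lip M_\delta$.

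\textbf{Part iii.} Assume $C<\infty$ and let $\gamma=1/(C+2)$. By convexity of $u\mapsto u^{-1-\gamma}$ and of $\gamma\mapsto(2/3)^\gamma$,
\[
\sum_{k\ge1}k^{-1-\gamma}\le1+\int_{3/2}^\infty u^{-1-\gamma}\,\mathrm du=1+\frac{(2/3)^\gamma}{\gamma}\le1+\frac{1-\gamma/3}{\gamma}=C+\frac83.
\]
Kraft's inequality provides a prefix code that spends $\lceil\log_2((C+8/3)k^{1+\gamma})\rceil$ bits on $k$. By \eqref{eq:index}, its expected cost is at most
\[
(1+\gamma)(C+1.54)+\log(C+8/3)+\log2=C+\log(C+1)+f(C),
\]
where $f(C)=2.54-\frac{0.46}{C+2}+\log\frac{2C+16/3}{C+1}$. Since $f'(C)=\frac{0.46}{(C+2)^2}-\frac{5/3}{(C+1)(C+8/3)}<0$, we have $f(C)\le f(0)=2.31+\log(16/3)<4$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:false}}\label{pr:false}
\begin{IEEEproof}
Let $\mu$ be uniform on $\{1,\ldots,d\}$, let $\mathcal W=[0,1]^d$ with the Euclidean norm, and let $\ell(z,w)=1-w_z$. Let $W$ be the indicator vector of the symbols that occur in $S$, so that $\hat{\mathcal L}(S,W)=0$. Take $P_{\hat W|W}=Q$. Then $L_W=0$ and $\beta\coloneqq\sqrt{b_W}=e^{-t/8}$. In parts i--iii, $Q$ is the point mass at $0$, so $Y_K=0$ for every encoder.

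\textbf{Part i.} Let $d=1$, so that $W=m_W=\sigma_W=1$. With $v\coloneqq\E_K[W_\epsilon]\in[0,1]$, the modified bound reads
\[
1-v\le c+\frac{2\beta-v}{1-\beta}.
\]
It implies $1\le c+2\beta/(1-\beta)$. For large $t$ it therefore fails surely, although $1-2\beta>0$.

\textbf{Part ii.} Let $d=2n$, $t=\sqrt n$, $\delta=1/10$ and $W_\epsilon=W$. The decoded model is $W$. At most half of the symbols are observed, so $\gen(S,W)\ge1/2$ surely. On the other hand, $\sigma_W\le\sqrt n$ gives $\varepsilon_\delta\le2e^{-t/4}+8n^{1/4}e^{-t/8}$. The modified right side of \eqref{eq:gen} thus tends to $0$ as $n\to\infty$.

\textbf{Part iii.} Keep $d$, $t$ and $\delta$ from part ii, and let $U_1$ be uniform on $[0,1]$. Put $W_\epsilon=W$ if $U_1\le1/5$ and $W_\epsilon=0$ otherwise. The choice $\alpha=0$ gives $\bar\varepsilon\le1/5$, so the modified right side of \eqref{eq:gen} is below $1/2$ for large $n$. The left side is at least $1/2$ with probability $1/5>\delta$.

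\textbf{Part iv.} Let $d=1$, let $Q$ be uniform on $\{0,1\}$, and let $W_\epsilon=0$. As $\rho_W\equiv1$, ORC sends $K=1$ almost surely. With probability $1/2$ we have $Y_1=0$, and then the left side of \eqref{eq:risk} is $1$. As $t\to\infty$, the right side tends to $m_W=1/2$ and the permitted failure probability $2\beta$ tends to $0$.
\end{IEEEproof}

\appendices
\section{Finite codebooks}
We show that, for given $t$ and $\delta$, parts i--iii of Theorem~\ref{th:main} also hold for an encoder that reads a predetermined number $N_w$ of codewords. Only the two-codeword encoder needs attention, so let $t\ge\log16$.

Put $p\coloneqq(\delta/2)^{\exp(t/4)}$, and note that $p\le e^{-t/4}$. By \eqref{eq:tail}, we can choose $N_w$ so that the event $\mathcal O\coloneqq\{T>N_we^{-\lambda m}\}$ has probability at most $p$ given $W=w$. Every index beyond $N_w$ has score above $N_we^{-\lambda m}$. The first $N_w$ codewords therefore reveal whether $\mathcal O$ occurs, and they contain the winners if it does not. Send $K=1$ on $\mathcal O$ and proceed as before otherwise.

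Part i holds because $p\le2\sqrt{b_w}$. Estimate \eqref{eq:index} persists because $K$ has not increased. In the proof of \eqref{eq:transfer}, the constant $2e^2$ becomes $2e^2+1<16$. Part iii and both versions of \eqref{eq:gen} follow as before. Finally, for $\nu\in\mathcal G_\delta(W,\U)$, data processing gives
\[
\nu(\mathcal O)\log(1/p)-\log2\le D_{KL}(\nu\|P_{W,\U})\le\log(1/\delta),
\]
so $\nu(\mathcal O)\le e^{-t/4}\le\varepsilon_\delta$. The choice $\alpha_W=m_W$ then yields $\varepsilon\le\varepsilon_\delta+4\Lip M_\delta$.

This $N_w$ may exceed the $e^{L_w+t}$ codewords searched by ORC. The statement of \cite[Theorem~1]{SZK} makes no claim about that number.
\end{document}
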